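# A One-Inequality Proof of the Convergence of the Simultaneous Algebraic Reconstruction Technique (SART)

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Wang proved that the SART converges to a weighted least square solution for any data, any initial image and any relaxation parameter in $(0,2)$, provided that the system matrix is non-negative and has no zero row or column. We give a simpler proof of this theorem, including the formula for the limit. The error is written as the column average of an auxiliary vector, and one iteration becomes a row average. The inequality between the square of a mean and the mean of the squares then shows that the squared errors have a finite sum. No eigenvalue, operator norm bound or compactness argument is used.

## 1 Introduction

The SART of Andersen and Kak [1, 2] is a standard iterative method in computed tomography. In its fully simultaneous form, considered here, it back-projects the residual of a linear system, using the row and column sums of the matrix as weights. Jiang and Wang [3] proved its convergence for non-negative matrices without zero rows or columns, with no condition on the rank or on the consistency of the data. Their proof establishes in turn the descent of the residual, the boundedness of the errors, the convergence of the error norms and the decay of the projected errors. It ends with a coercivity lemma obtained by compactness.

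Several other proofs are available. Censor and Elfving [4] treat the SART within a block-iterative scheme, and Jiang and Wang [5] within a general Landweber scheme. Yan [6] uses Bregman iteration and dual gradient descent. The shortest proof known to us is spectral: one locates the eigenvalues of the iteration matrix and diagonalizes it. For arguments of this kind see [7, 8], and [9] under a rank condition.

The proof below needs neither the spectral theorem nor a chain of limiting arguments. It shows directly that the squared distances from the iterates to the claimed limit are summable. Its closest relative is the dual approach of Yan [6], and dual iterates also appear in Gower and Richtárik [10]. The convexity step is the one used in [3, Proposition 3.1] and by De Pierro [11]. Placing the initial error in the range of the adjoint is the source condition of regularization theory [12], and obtaining convergence on a range by telescoping is a classical device (compare [13]). None of these ingredients is claimed as new. Our contribution is to apply the convexity step to the dual error, where it does the work of both the norm bound and the convergence argument.

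In § 2 we fix the notation and describe the claimed limit. In § 3 we prove the inequality, and in § 4 we deduce the theorem. In § 5 we compare the proof with the spectral one.

## 2 Preliminaries

Let $A=(A_{i,j})$ be a real $M\times N$ matrix and let $b\in\mathbf R^M$. Write

$$A_{i,+}=\sum_{j=1}^N A_{i,j},\qquad A_{+,j}=\sum_{i=1}^M A_{i,j}.$$

We make the same assumptions as [3]:

- every $A_{i,j}$ is non-negative;
- every $A_{i,+}$ and every $A_{+,j}$ is nonzero, hence positive.

Put $V=\operatorname{diag}(A_{+,j})$ and $W=\operatorname{diag}(1/A_{i,+})$. These matrices define inner products with norms $\|x\|_V^2=x^{\mathrm{tr}}Vx$ and $\|y\|_W^2=y^{\mathrm{tr}}Wy$. The SART with relaxation parameter $\omega$ is

$$x^{(k+1)}=x^{(k)}+\omega V^{-1}A^{\mathrm{tr}}W\,(b-Ax^{(k)}),\qquad k=0,1,\dots \tag{1}$$

We denote null spaces by $N(\cdot)$, ranges by $R(\cdot)$, and the $V$-orthogonal projection onto $N(A)$ by $P$. We take two facts from linear algebra. First, a finite-dimensional inner product space is the direct sum of any subspace and its orthogonal complement. Second, $N(A)^\perp=R(A^{\mathrm{tr}})$ for the Euclidean inner product.

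Let $L(x)=\|b-Ax\|_W^2$, and let $S$ be the solution set of the normal equation

$$A^{\mathrm{tr}}WAx=A^{\mathrm{tr}}Wb. \tag{2}$$

For completeness we recall the standard description of $S$. Split $b=A\bar x+r$, where $r$ is $W$-orthogonal to $R(A)$, that is, $A^{\mathrm{tr}}Wr=0$. Then

$$L(x)=\|r\|_W^2+\|A(x-\bar x)\|_W^2,$$

and (2) reads $A^{\mathrm{tr}}WA(x-\bar x)=0$. Multiplying by $(x-\bar x)^{\mathrm{tr}}$ shows that this is equivalent to $A(x-\bar x)=0$. Thus $S=\bar x+N(A)$, and $S$ is the set of global minimizers of $L$. The point $x^*=\bar x-P[\bar x]$ lies in $S$ and is $V$-orthogonal to $N(A)$. By Pythagoras' theorem, it is the unique element of $S$ of minimum $V$-norm.

## 3 A Property of the SART

For $u\in\mathbf R^M$, define

$$E(u)=\sum_{i=1}^M A_{i,+}u_i^2\ \ge 0 .$$

We consider pairs $(z,u)$ with $Vz=A^{\mathrm{tr}}u$, that is,

$$A_{+,j}\,z_j=\sum_{i=1}^M A_{i,j}u_i\qquad (j=1,\dots,N). \tag{3}$$

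In words, $z_j$ is the average of $u$ weighted by the $j$-th column of $A$.

**Proposition 3.1.** *Let $(z,u)$ satisfy (3), let $\omega\in\mathbf R$, and put*

$$z'=z-\omega V^{-1}A^{\mathrm{tr}}WAz,\qquad u'=u-\omega WAz .$$

*Then $(z',u')$ satisfies (3), and*

$$E(u')\le E(u)-\omega(2-\omega)\|z\|_V^2. \tag{4}$$

*Proof.* Clearly $Vz'=A^{\mathrm{tr}}u-\omega A^{\mathrm{tr}}WAz=A^{\mathrm{tr}}u'$. Next,

$$u_i'=\sum_{j=1}^N\frac{A_{i,j}}{A_{i,+}}\,(u_i-\omega z_j)$$

is an average, because the weights are non-negative and sum to one. The square of an average is at most the average of the squares. Hence

$$
\begin{aligned}
E(u')&\le\sum_{i,j}A_{i,j}(u_i-\omega z_j)^2\\
&=E(u)-2\omega\sum_j z_j\sum_i A_{i,j}u_i+\omega^2\|z\|_V^2\\
&=E(u)-\omega(2-\omega)\|z\|_V^2,
\end{aligned}
$$

where the last line uses (3). □

## 4 Convergence of the SART

We can now prove the main theorem of [3], which is Theorem 4.5 there.

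**Theorem 4.1.** *Let $A$ be non-negative with no zero row or column. For every $b\in\mathbf R^M$, $x^{(0)}\in\mathbf R^N$ and $\omega\in(0,2)$, the sequence (1) converges to*

$$\hat x=P[x^{(0)}]+x^*,$$

*where $x^*$ is the solution of (2) of minimum $V$-norm. The limit solves (2) and is a global minimizer of $L$.*

*Proof.* The last assertion holds because $\hat x\in x^*+N(A)=S$. Put $z^{(k)}=x^{(k)}-\hat x$. Since $\hat x$ solves (2), the iteration (1) becomes

$$z^{(k+1)}=z^{(k)}-\omega V^{-1}A^{\mathrm{tr}}WAz^{(k)} .$$

Both $x^{(0)}-P[x^{(0)}]$ and $x^*$ are $V$-orthogonal to $N(A)$, and $z^{(0)}$ is their difference. Thus $Vz^{(0)}\in N(A)^\perp=R(A^{\mathrm{tr}})$, so $Vz^{(0)}=A^{\mathrm{tr}}u^{(0)}$ for some $u^{(0)}$.

Apply Proposition 3.1 repeatedly, starting from $(z^{(0)},u^{(0)})$, and add the inequalities (4). Since $E\ge0$, we obtain

$$\omega(2-\omega)\sum_{k=0}^{n}\|x^{(k)}-\hat x\|_V^2\le E(u^{(0)})\qquad\text{for every } n. \tag{5}$$

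As $\omega(2-\omega)>0$, the terms of the sum tend to zero. □

## 5 Discussion and Conclusion

Every proof of Theorem 4.1 needs the description of $S$ in § 2. From that point, the spectral proof proceeds as follows.

1. The matrix $B=V^{-1}A^{\mathrm{tr}}WA$ is row-stochastic, so its eigenvalues have modulus at most one.
2. It is self-adjoint and positive semidefinite for the $V$-inner product, so its eigenvalues are real and non-negative.
3. By the spectral theorem, it has a $V$-orthonormal eigenbasis.
4. Since $N(B)=N(A)$, the initial error has no component at the eigenvalue zero.
5. Each remaining component is multiplied at every step by a factor $1-\omega\lambda\in(-1,1)$.

That argument is brief because the spectral theorem supplies the eigenvectors, whose existence rests on compactness or on the fundamental theorem of algebra. In the present proof, the choice of $u^{(0)}$ takes the place of step 4, and the three-line computation in Proposition 3.1 replaces the other four steps. The only limiting fact used is that non-negative terms with bounded partial sums tend to zero. Even the completeness of $\mathbf R$ is unnecessary: for rational inputs the whole proof can be carried out in $\mathbf Q$, where the spectral theorem and the Bolzano–Weierstrass theorem both fail. The spectral proof does identify the exact geometric rate, which is not part of the theorem and which (5) does not give.

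The constant in (5) is sharp for every admissible $A$. Let $\mathbf 1$ denote a vector of ones and take $x^{(0)}=x^*+\mathbf 1$. Since $V\mathbf 1=A^{\mathrm{tr}}\mathbf 1$ and $WA\mathbf 1=\mathbf 1$, we have $\hat x=x^*$ and $z^{(k)}=(1-\omega)^k\mathbf 1$, and we may take $u^{(0)}=\mathbf 1$. Both sides of (5) then equal $\sum_{i,j}A_{i,j}$ in the limit $n\to\infty$. The same example shows that the theorem fails for $\omega\notin(0,2)$.

Two known extensions (see [4, 5]) follow from the same computation. If the relaxation parameter varies within $[\varepsilon,2-\varepsilon]$ for some $\varepsilon\in(0,1]$, then (5) holds with $\varepsilon(2-\varepsilon)$ in place of $\omega(2-\omega)$. If $A$ has entries of both signs and no zero row or column, define $A_{i,+}$ and $A_{+,j}$ as sums of absolute values. Then $u_i'$ is the average of the numbers $u_i-\omega\operatorname{sgn}(A_{i,j})z_j$ with weights $|A_{i,j}|/A_{i,+}$, and expanding the squares gives (4) again.

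In summary, for a non-negative matrix without zero rows or columns and $\omega\in(0,2)$, the convergence of the SART and the formula for its limit follow from one application of the convexity of $t^2$ and one telescoping sum.
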